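# A Short Proof That Exact Learning Tolerates Unspecified Attribute Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldman, Kwek and Scott proved that exact learnability with membership and equivalence queries carries over to their model of unspecified attribute values (UAV). Ordinary membership queries suffice when counterexamples leave $O(\log n)$ attributes unspecified. In general, UAV membership queries and an oracle for evaluating hypotheses suffice.

We prove both statements in a few lines, with no case analysis on labels. The label of an example is the image of a subcube, and taking images commutes with unions. Hence, however a counterexample is cut into subcubes, one of the pieces is a counterexample. Cutting into points gives the first statement, and cutting into halves gives the second. We also give short proofs of the same authors' theorems on ordered decision trees and DNF formulas, saving a factor of $n$ in each stated membership query bound.

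**Keywords:** exact learning, unspecified attributes, counterexamples, subcube queries, ordered decision trees, DNF formulas

## 1 INTRODUCTION

Algorithms for learning boolean functions usually expect to see every attribute of an example. Suppose, though, that we are learning when a machine needs repair, and some of its sensors are off. The remaining readings may show that repair is needed, show that it is not, or leave the matter open. A teacher can point to such an incomplete record and say that our hypothesis gives the wrong one of these three answers. A standard learning algorithm cannot use this correction until it is turned into a complete record on which the hypothesis errs.

The UAV model of Goldman, Kwek and Scott [6] formalizes this situation. Their main result [6, Theorem 3 and Corollary 4] uses such a conversion to transfer every polynomial-time algorithm in Angluin's exact model [1] to the UAV model. Their proof considers the six ways in which the labels of the hypothesis and the target can differ. Two are handled directly. The other four use variants of a recursive search, for a positive or a negative point of the target or of the hypothesis.

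We give a proof that treats all six alike. With logarithmically many unspecified attributes, it is enough to try the completions of the counterexample. With arbitrarily many, we fix one attribute at a time while preserving a single property: *the two labels differ*. The learner never needs to know which labels they are. The whole argument is Observation 1 and Theorem 2 in Section 4.

Sections 5 and 6, which are independent of that argument, treat the other two theorems of [6]. An ordered decision tree with $s$ leaves is learned with $O(ns)$ membership queries. An $m$-term DNF formula is learned in the representation-dependent model with $O(nm)$ membership queries. The bounds stated in [6] are $O(n^2s)$ and $O(n^2m)$. None of our proofs uses an outside result.

## 2 THE LEARNING MODEL

The model is that of [6]. The target is an unknown function $f:\{0,1\}^n\to\{+,-\}$ from a known class $\mathcal C$. An *example* is a string $x\in\{0,1,*\}^n$, in which $*$ marks an unspecified attribute. It is *total* if it contains no $*$. Its *completions* are the total examples obtained by replacing each $*$ with a bit. We write $x_{i\to b}$ for $x$ with its $i$th entry set to $b$.

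For a boolean function $g$, the *label* of $x$ is the nonempty set
$$g[x]=\{\,g(y): y \text{ is a completion of } x\,\}.$$
The three possible labels $\{+\}$, $\{-\}$ and $\{+,-\}$ are exactly the classifications written $+$, $-$ and $?$ in [6], and we use those abbreviations too. An example $x$ is a *counterexample* to a hypothesis $h$ if $f[x]\ne h[x]$. For total $x$ this has the usual meaning $f(x)\neq h(x)$.

The oracles are as follows.

**Membership.** MQ$(y)$ returns $f(y)$ for total $y$. UAV-MQ$(x)$ returns $f[x]$ for any example $x$.

**Equivalence.** UAV-EQ$(h)$ returns a labeled counterexample to $h$, or "yes" if there is none. The oracle UAV-EQ$_{\log}$ is the same, except that its counterexamples have at most $c\log_2 n$ unspecified attributes, for a fixed constant $c$. The standard oracle EQ returns a total counterexample, or "yes" if there is none.

**Evaluation.** EV$(h,x)$ returns $h[x]$.

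A function and its labels determine each other. So all three equivalence oracles say "yes" precisely when $h\equiv f$, and in both models the learner's goal is to output some $h\equiv f$.

A polynomial-time learner must do so in time polynomial in $n$ and the size of the target, whichever valid counterexamples it receives. As in [6], hypotheses can be evaluated on total examples in polynomial time.

## 3 RELATED WORK

Examples with unspecified attributes appear already in Valiant's paper [7], along with oracles that tell whether all, or some, completions of an example are positive. The UAV model and the three learnability results proved here are due to Goldman, Kwek and Scott [6]. We keep their plan of running a standard learner and converting each counterexample into a total one. Our simplification is in the conversion and its analysis.

Fixing one variable at a time is the familiar reduction from search to decision. It underlies the procedure **FormPosEx** of [6], which maintains a subcube on which one chosen function is nonconstant and looks for a point with a prescribed value. Chistikov and Voronenko [5, proof of Lemma 2] use a similar descent through nonconstant subcubes to produce counterexamples for read-once functions. Reading a third truth value as the set of both boolean values is also a standard idea. We combine the two ideas, taking disagreement between two sets of values as the invariant.

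Birkendorf, Klasner, Kuhlmann and Simon [2] prove lower bounds in the UAV model and study the oracle hierarchies obtained by limiting the number of unspecified attributes. Bshouty and Wilson [4] also study the model. We know of no earlier proof of the transfer theorem simpler than the one in the report [6], and our comparisons and statement numbers refer to that report. We have not been able to consult the full texts of [2], [4] or the journal version of [6].

The leaf-by-leaf test in Section 5 is that of **IsParent** in [6]. Omitting a node whose two branches are equivalent is a standard rule for ordered decision diagrams [3]. Section 6 retains from [6] the strategy of completing a counterexample and then erasing attributes to expose a term. The erasing step goes back to Valiant [7]. Our change there is a simpler completion step.

## 4 TRANSFER FROM THE STANDARD EXACT LEARNING MODEL

Everything rests on one property of images.

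**Observation 1** *Let $x$ be a counterexample to $h$. Then some completion of $x$ is a counterexample. Also, if $x_i=*$, then $x_{i\to0}$ or $x_{i\to1}$ is a counterexample.*

**Proof:** For every boolean function $g$, the definition of a label gives
$$g[x]=\bigcup_{y\text{ a completion of }x} g[y], \qquad\text{and}\qquad g[x]=g[x_{i\to0}]\cup g[x_{i\to1}]\quad\text{if } x_i=*.$$
If $f$ and $h$ had equal labels on every piece in either union, we would have $f[x]=h[x]$. □

We can now prove the main result. Part (a) is Theorem 3 of [6], and part (b) is Corollary 4 of [6].

**Theorem 2** *Suppose that a polynomial-time algorithm exactly learns $\mathcal C$ from* MQ *and* EQ. *Then $\mathcal C$ can be exactly learned in polynomial time in the UAV model from either of the following sets of oracles:*

*(a)* MQ *and* UAV-EQ$_{\log}$;

*(b)* UAV-MQ, UAV-EQ *and* EV.

```
Complete(h, x)

1   for each i with x_i = *
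2       x_i := 0
3       if UAV-MQ(x) = EV(h, x) then x_i := 1
4   return x
```

Figure 1: The procedure **Complete**, which turns any counterexample to $h$ into a total one.

**Proof:** Run the given algorithm $\mathcal A$, forwarding its queries to the available membership and equivalence oracles. Membership answers and "yes" answers can be passed back directly. When a counterexample $x$ to a hypothesis $h$ arrives, we give $\mathcal A$ a total counterexample instead, found as follows.

(a) Compare MQ$(y)$ with $h(y)$ for each of the at most $n^c$ completions $y$ of $x$. By Observation 1, they differ for some $y$.

(b) Run **Complete**$(h,x)$ from Figure 1. Each iteration moves to $x_{i\to0}$ if that is a counterexample. Otherwise it moves to $x_{i\to1}$, which is then a counterexample by Observation 1. After at most $n$ iterations, $x$ is total.

In both parts, the label of the total counterexample is the opposite of its value under $h$. Thus $\mathcal A$ receives only valid MQ and EQ answers, and it outputs some $h\equiv f$ after polynomially many steps. Its hypotheses have polynomial size, so each answer takes polynomial time to supply. □

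The simulation uses the same hypotheses and the same number of equivalence queries as the run of $\mathcal A$ that it simulates. In particular, a proper learner remains proper. Converting a counterexample with $k$ unspecified attributes costs at most $2^k$ calls to MQ in part (a). In part (b) it costs $k$ calls each to UAV-MQ and EV.

Whenever $h[x]$ can be computed in polynomial time, the learner can answer its own EV queries. Corollaries 5–7 of [6] are instances of this remark, so they follow from part (b) just as they do there.

## 5 LEARNING ORDERED DECISION TREES FROM UAV-MQ ALONE

A decision tree is *ordered* if the indices of the tested variables strictly increase along every path from the root. For a prefix $p\in\{0,1\}^j$, let $f_p$ be the function of the last $n-j$ variables obtained by fixing the first $j$ according to $p$.

For a leaf $\lambda$ of a tree, let $a_\lambda$ be the partial assignment that records the path to $\lambda$ and has $*$ elsewhere. In Figure 2 the tree $L$ is over the variables $x_{|p|+2},\dots,x_n$, so the concatenation $p\,1\,a_\lambda$ has length $n$.

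```
Tree(p)

1   v := UAV-MQ(p * ... *)
2   if v ≠ ? then return a leaf labeled v
3   L := Tree(p0)
4   if UAV-MQ(p 1 a_λ) = label of λ for every leaf λ of L then return L
5   return the tree with root x_{|p|+1}, 0-branch L and 1-branch Tree(p1)
```

Figure 2: The procedure **Tree**, first called with the empty prefix.

The next theorem contains Lemma 10 and Theorem 11 of [6].

**Theorem 3** *Every boolean function $f$ has a unique smallest ordered decision tree. If this tree has $s$ leaves, it can be found with at most $2(n+1)s$ calls to* UAV-MQ *and $O(n^2s)$ time.*

**Proof:** We show by downward induction on $j=|p|$ that **Tree**$(p)$ returns the unique smallest ordered tree for $f_p$. If $f_p$ is constant, as it is when $j=n$, Line 2 does so.

Otherwise $L$ is the unique smallest tree for $f_{p0}$. The subcubes $a_\lambda$ partition its domain, so the test in Line 4 succeeds exactly when $f_{p1}\equiv f_{p0}$. An ordered tree for $f_p$ can test $x_{j+1}$ only at its root. If $f_{p1}\equiv f_{p0}$, such a root could be replaced by one of its subtrees. A smallest tree therefore avoids $x_{j+1}$ and equals $L$. If $f_{p1}\not\equiv f_{p0}$, the root must test $x_{j+1}$, and both subtrees must be smallest. This is the tree of Line 5.

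Let $s_p$ be the number of leaves in the tree returned by **Tree**$(p)$. Apart from its recursive calls, this call makes at most $1+s_p\le 2s_p$ queries. If it makes any recursive calls, their leaf counts add up to $s_p$. Hence, at each of the at most $n+1$ recursion depths, the values $s_p$ sum to at most $s$. This gives at most $2(n+1)s$ queries, and the work per query is $O(n)$. □

## 6 LEARNING DNF FORMULAS IN THE RUAV MODEL

In the representation-dependent (RUAV) model of [6], labels are computed term by term. As usual, no term contains both a variable and its negation. An example *satisfies* a term if its specified attributes make all the literals true. It *falsifies* the term if they make some literal false.

For a DNF formula $g$, the label $g\langle x\rangle$ is $+$ if $x$ satisfies some term, $-$ if $x$ falsifies every term, and $?$ otherwise. The oracles RUAV-MQ and RUAV-EQ are defined as before, using these labels.

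```
DNF

1   h := the empty disjunction;  x := * ... *
2   if RUAV-MQ(x) = − then return h
3   repeat
4       if RUAV-MQ(x) = ? then
5           for each i with x_i = *
6               x_i := 0;  if RUAV-MQ(x) = − then x_i := 1
7       for each i with x_i ≠ *
8           if RUAV-MQ(x_{i→*}) = + then x_i := *
9       add to h the conjunction of the literals specified by x
10      if RUAV-EQ(h) = "yes" then return h
11      x := the counterexample just received
```

Figure 3: The procedure **DNF**, which finds one new target term in each round.

The next theorem contains Theorem 12 of [6].

**Theorem 4** *A DNF formula $f$ with $m\geq1$ terms can be exactly learned in the RUAV model with at most $m$ calls to* RUAV-EQ, *at most $(2n+1)m+1$ calls to* RUAV-MQ, *and $O(n^2m)$ time.*

**Proof:** We use the procedure in Figure 3. At the start of each round, every term of $h$ is a term of $f$, and $h\langle x\rangle\ne f\langle x\rangle$. Line 2 ensures this for the first round. To maintain it, we show that Line 9 adds a new term of $f$.

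Since the terms of $h$ are among those of $f$, either $h\langle x\rangle=+$ or $f\langle x\rangle=-$ would force the two labels to agree. Thus $h\langle x\rangle\ne+$ and $f\langle x\rangle\ne-$.

If $f\langle x\rangle=?$, then $h\langle x\rangle=-$, and this persists as attributes are fixed. A term not falsified by $x$ survives at least one setting of any unspecified attribute. So Lines 5–6 preserve $f\langle x\rangle\neq-$ and end at a total positive example.

Consequently, on reaching Line 7, $x$ always satisfies some term of $f$ and no term of $h$. Lines 7–8 preserve both properties. Let $t$ be a term of $f$ satisfied by the resulting $x$, so that $t$ is not in $h$. Every attribute still specified occurs in $t$, since otherwise erasing it would have left $t$ satisfied and Line 8 would have erased it. Line 9 therefore adds exactly $t$.

Once $h$ has all the terms of $f$, Line 10 returns it, so there are at most $m$ rounds. Each uses one equivalence query, at most $2n+1$ membership queries and $O(n^2)$ time. □

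## 7 CONCLUSION

The transfer theorem for the UAV model needs only the fact that the label of an example is determined by the labels of its pieces. For this reason the same conversion works for functions with more than two output values. It also works for attributes over any finite alphabet, by trying each value of an attribute in turn.

Part (b) of Theorem 2, like the original result, assumes that the labels of a hypothesis are available. Our argument does not settle whether the EV oracle can be dropped for hypothesis classes whose labels are hard to compute.
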